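# Four critical exponents for the existence of optimal controls for backward stochastic partial differential equations without parabolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimal control of the Dirichlet problem for a linear backward stochastic partial differential equation whose drift contains the gradient of the martingale integrand. The domain is smooth and bounded, the noise is one-dimensional, the control acts on the whole domain, and the cost is uniformly convex in the control and the integrand. The leading coefficients $a,\sigma$ are smooth functions of time, space and an Itô process with bounded coefficients and full support. The matrix $a$ is uniformly elliptic, but no sign is imposed on $2a-\sigma\sigma^\top$. We prove that an optimal control exists for every terminal value of Sobolev order $s\in[0,1]$ if and only if $s\ge s_*$. The exponent $s_*$ is determined by $2a-\sigma\sigma^\top$ at the terminal time and takes exactly four values: $0$, $1/3$, $1/2$ and $1$. The value $1/3$ occurs when parabolicity is lost only at the boundary, and only to first order.

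## 1 Introduction

Let $\mathcal O\subset\mathbb R^d$ be a smooth bounded domain. We consider the controlled backward stochastic partial differential equation (BSPDE)

$$
\begin{cases}
dy=\big[-\operatorname{div}(a\nabla y)+\sigma\cdot\nabla z+b\cdot\nabla y+b_0y+\nu z+G+u\big]dt+z\,dW(t),\\
y|_{\partial\mathcal O}=0,\qquad y(T)=\xi,
\end{cases}\tag{1.1}
$$

and the cost functional

$$
J=\mathrm E\Big[\int_0^T l(t,y(t),z(t),u(t))\,dt+h(y(0))\Big].\tag{1.2}
$$

Meng, Shen and Shi [1] studied the existence of optimal controls for backward evolution equations with drift $Ay+Bz+Du+G$ and arbitrary square-integrable $\xi$. They assume that $A$ is coercive and that $B$ is bounded on the pivot space. In (1.1), the latter condition means $\sigma=0$. We determine how far existence extends when $B$ is of first order and of arbitrary size.

Earlier work on the state equation is organized by the sign of

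$$\Gamma=2a-\sigma\sigma^\top .$$

If $\Gamma$ is uniformly positive, which is called super-parabolicity, then (1.1) is well posed for $L^2$ data; see Du and Tang [2, Lemma 2.3]. The case $\Gamma\ge0$ was treated in the whole space by Ma and Yong [3] and by Du, Tang and Zhang [4]. There an $H^1$ terminal value gives a square-integrable $z$. Qiu [5] obtained a gain of regularity under a Hörmander condition, also in the whole space, and gave an example with no gain. Dokuchaev [6] studied a class of degenerate equations in domains. On the control side, backward linear-quadratic theory has been extended to random coefficients [7] and indefinite weights [8] in finite dimensions, where loss of derivatives does not arise.

Without a sign condition on $\Gamma$, equation (1.1) is in general ill posed for a fixed control. Following Lions' treatment of singular systems [9], we minimize over all triples $(u,y,z)$ that solve it in the usual energy class. Our assumptions, listed in Section 2, require smooth leading coefficients of the form $a(t,x,X(t))$ and $\sigma(t,x,X(t))$, uniform ellipticity of $a$, and a convex cost that is uniformly convex in $(z,u)$. The least Sobolev order of $\xi$ that guarantees an optimal control is then given by the first applicable row below.

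| Condition at time $T$, for some $c>0$ | Critical order $s_*$ |
|---|---|
| $\Gamma\ge cI$ | $0$ |
| $\Gamma\ge c\operatorname{dist}(x,\partial\mathcal O)\,I$ | $1/3$ |
| $\Gamma\ge0$ | $1/2$ |
| none of these | $1$ |

In this class, existence for all $L^2$ data is therefore equivalent to super-parabolicity at the terminal time. A single interior point of degeneracy costs half a derivative, exactly as much as degeneracy at every point. No violation of parabolicity costs more than one derivative. In each case existence holds at the critical order itself. To our knowledge this classification is new.

The proof uses several classical ideas. The question whether any admissible triple exists is a form of Peng's exact terminal controllability [10], and we treat it by the usual duality with an observability inequality [11]. For the upper bounds we use quadratic interpolation [12] and a bounded weight with a large second derivative in a boundary layer, a device familiar from subelliptic estimates [13]. For the lower bounds we construct stochastic wave packets in the spirit of Gaussian beams [14].

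Section 2 formulates the problem and its dual. Section 3 proves the classification. Section 4 treats the linear-quadratic problem and gives an explicit terminal value with no admissible control. Section 5 concludes.

## 2 Preliminaries and problem formulation

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathscr F,P)$ with augmented natural filtration $(\mathscr F_t)$. Put $H=L^2(\mathcal O)$ and $V=H_0^1(\mathcal O)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, and $\langle\cdot,\cdot\rangle$ for the duality between $V^*$ and $V$.

For $0\le s\le2$, let $H_s$ be the domain of $(-\Delta)^{s/2}$, where $\Delta$ is the Dirichlet Laplacian. Let $H_{-s}$ be its dual, and denote the norms by $\|\cdot\|_{\pm s}$. Thus $H_1=V$ and $H_{-1}=V^*$. The space $M^2(H_s)$ consists of the predictable processes with

$$[\varphi]_s^2:=\mathrm E\int_0^T\|\varphi(t)\|_s^2\,dt<\infty .$$

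We abbreviate $L^2(\Omega,\mathscr F_T,P;H_s)$ to $L^2_T(H_s)$. Fix $\rho\in C^\infty(\overline{\mathcal O})$ that is positive in $\mathcal O$ and equals $\operatorname{dist}(x,\partial\mathcal O)$ near the boundary. The positive constants $c,C$ may change between occurrences.

**Assumption A** consists of the following conditions.

**(A.1)** $X$ is an $\mathbb R^n$-valued Itô process with bounded drift and diffusion coefficients. The law of $X(t)$ has full support for $0<t<T$. For example, $X=W$.

**(A.2)** The symmetric matrix $a(t,x,w)$ and the vector $\sigma(t,x,w)$ are smooth on $[0,T]\times\mathbb R^d\times\mathbb R^n$ and bounded together with each of their derivatives. Moreover $a\ge\kappa I$ for some $\kappa>0$. In (1.1) they are evaluated at $w=X(t)$.

**(A.3)** The random fields $b,b_0,\nu$ are predictable and bounded, and $G\in M^2(H)$.

**(A.4)** The map $l$ is predictable, and $l(t,\omega,y,z,u)-\kappa(\|z\|^2+\|u\|^2)$ is convex and continuous on $V\times H\times H$. This difference lies between $-C$ and $C(1+\|y\|_1^2+\|z\|^2+\|u\|^2)$. The function $h:H\to\mathbb R$ is convex, continuous and bounded below.

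A triple $(u,y,z)\in M^2(H)\times M^2(V)\times M^2(H)$ is *admissible* if it satisfies (1.1) in $V^*$. In that case $y$ is continuous in $H$ and Itô's formula for $\|y\|^2$ holds [15]. We call $\xi\in L_T^2(H)$ *feasible* if it has an admissible triple.

**Problem 2.1.** Minimize $J$ over all admissible triples.

For $x\in\mathcal O$ let

$$\gamma(x)=\inf\{\Gamma(T,x,w)p\cdot p:\ w\in\mathbb R^n,\ |p|=1\}.$$

With infima taken over $\mathcal O$, exactly one of the following cases holds, and it defines $s_*$:

$$
\begin{array}{lll}
\text{(I)}&\inf\gamma>0,& s_*=0;\\
\text{(II)}&\inf\gamma=0\ \text{ and }\ \inf\gamma/\rho>0,\qquad& s_*=1/3;\\
\text{(III)}&\inf\gamma/\rho=0,& s_*=1/2;\\
\text{(IV)}&\inf\gamma<0,& s_*=1.
\end{array}
$$

**Lemma 2.2.** *Under Assumption A, Problem 2.1 has a unique optimal triple whenever $\xi$ is feasible.*

*Proof.* Treat $\sigma\cdot\nabla z$ as a source in $V^*$. Itô's formula, ellipticity and Gronwall's lemma give

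$$\|y(0)\|^2+[y]_1^2\le C\big(\mathrm E\|\xi\|^2+[G]_0^2+[u]_0^2+[z]_0^2\big).$$

The same estimate holds for differences of admissible triples, without $\xi$ and $G$. The admissible triples form a closed affine subspace, on which $J$ is convex, lower semicontinuous and coercive. Hence a minimizer exists. By (A.4), two minimizers have the same $(u,z)$, and by the estimate they have the same $y$. ∎

Any term in $M^2(H)$ can be absorbed into $u$. Feasibility for (1.1) is therefore equivalent to feasibility for

$$dy=\big(\tfrac12Sy+Lz+u\big)dt+z\,dW,\qquad y(T)=\xi,\tag{2.1}$$

where

$$S=-2\operatorname{div}(a\nabla\,\cdot\,)+\lambda,\qquad L=\sigma\cdot\nabla+\tfrac12\operatorname{div}\sigma .$$

We fix a constant $\lambda\ge1$ that exceeds $\frac14(\operatorname{div}\sigma)^2-\frac12\operatorname{div}(\sigma\operatorname{div}\sigma)$ everywhere. The operator $L$ is skew: $\langle Lz,v\rangle=-(z,Lv)$ for $z\in H$ and $v\in V$.

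Elliptic $H^2$ regularity and interpolation [12] give the following facts, uniformly in $(t,w)$:

- $\|S^{s/2}v\|$ is equivalent to $\|v\|_s$ for $|s|\le2$.
- The derivatives of $S$ in $(t,w)$ are bounded from $H_{1+s}$ to $H_{s-1}$ for $0\le s\le1$.
- $L$ is bounded from $H_s$ to $H_{s-1}$ for $0\le s\le1$.

A *test process* is a process $k(t)=\int_0^t\alpha\,ds+\int_0^t\beta\,dW$ with $\alpha,\beta\in M^2(V)$. We associate with it

$$f=\alpha+\tfrac12Sk,\qquad g=\beta-Lk,\qquad \mathcal N(k)^2=[k]_0^2+[f]_{-1}^2+[g]_0^2 .$$

**Lemma 2.3.** *A terminal value $\xi$ is feasible if and only if there is $C_\xi$ with*

$$|\mathrm E(\xi,k(T))|\le C_\xi\,\mathcal N(k)\quad\text{for all test processes }k.\tag{2.2}$$

*Consequently, every $\xi\in L_T^2(H_s)$ is feasible if*

$$\mathrm E\|k(T)\|_{-s}^2\le C\,\mathcal N(k)^2\quad\text{for all test processes }k.\tag{2.3}$$

*If (2.3) fails, the feasible elements form a meagre subset of $L_T^2(H_s)$.*

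*Proof.* For a solution of (2.1), the product rule gives

$$\mathrm E(\xi,k(T))=\mathrm E\int_0^T\big[(u,k)+\langle f,y\rangle+(g,z)\big]dt,\tag{2.4}$$

which implies (2.2).

Conversely, (2.2) and the Hahn–Banach theorem give $(u,y,z)\in M^2(H)\times M^2(V)\times M^2(H)$ satisfying (2.4) for every test process. Put $F=\frac12Sy+Lz+u\in M^2(V^*)$. Martingale representation in $V^*$ gives $(Y,Z)$ with $dY=F\,dt+Z\,dW$ and $Y(T)=\xi$. Subtracting (2.4) from the product rule for $\langle Y,k\rangle$ yields

$$\mathrm E\int_0^T\big[\langle Y-y,\alpha\rangle+\langle Z-z,\beta\rangle\big]dt=0$$

for all $\alpha,\beta\in M^2(V)$. Thus $(Y,Z)=(y,z)$ and $\xi$ is feasible.

Clearly (2.3) implies (2.2) for $\xi\in L^2_T(H_s)$. The last assertion is the Banach–Steinhaus theorem, applied to the functionals $\xi\mapsto\mathrm E(\xi,k(T))$ with $\mathcal N(k)\le1$. ∎

## 3 Main Results

The central step is to decide which Sobolev spaces consist of feasible terminal values.

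**Theorem 3.1.** *Assume (A.1)–(A.3) and let $0\le s\le1$. If $s\ge s_*$, every $\xi\in L^2_T(H_s)$ is feasible. If $s<s_*$, the feasible elements of $L_T^2(H_s)$ form a meagre set.*

We first draw the consequence for the control problem.

**Theorem 3.2.** *Let Assumption A hold and let $0\le s\le1$. Problem 2.1 has an optimal triple for every $\xi\in L_T^2(H_s)$ if and only if $s\ge s_*$. The optimal triple is unique. If $s<s_*$, then for a residual set of $\xi\in L^2_T(H_s)$ there is not even an admissible triple.*

*Proof.* Combine Theorem 3.1, Lemma 2.2 and Baire's theorem. ∎

The proof of Theorem 3.1 takes four lemmas. We begin with two computations used in them.

For $\psi\in C^\infty(\overline{\mathcal O})$ with $\psi\ge0$, and $v\in V$, integration by parts and the choice of $\lambda$ give

$$
\begin{aligned}
\mathcal E_\psi(v)&:=(\psi Lv,Lv)-\langle Sv,\psi v\rangle\\
&\le-\int_{\mathcal O}\psi\,\Gamma\nabla v\cdot\nabla v+\int_{\mathcal O}\Big[\operatorname{div}(a\nabla\psi)-\tfrac12(\operatorname{div}\sigma)\,\sigma\cdot\nabla\psi\Big]v^2 .
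\end{aligned}\tag{3.1}
$$

If $\Gamma\ge0$, the choice $\psi=1$ gives the first inequality below. The second follows from it by duality, because $L$ is skew:

$$\|Lv\|^2\le\langle Sv,v\rangle,\qquad \langle Lv,S^{-1}Lv\rangle\le\|v\|^2 .\tag{3.2}$$

Next, let $\phi\ge0$ be a smooth function of $x$ and put $\widehat R=(S+\phi)^{-1}$. This operator is bounded from $V^*$ to $V$ uniformly in $\phi$, and its derivatives in $(t,w)$ satisfy $\partial\widehat R=-\widehat R(\partial S)\widehat R$. Let $dk=\alpha\,dt+\beta\,dW$ in $V^*$ and put $m=\widehat Rk$. By Itô's formula in $\mathbb R^n\times V^*$, the drift of $\langle k,\widehat Rk\rangle$ is

$$2\langle\alpha,m\rangle+\langle\beta,\widehat R\beta\rangle-2\langle S'm,\widehat R\beta\rangle+O(\|m\|_1^2).\tag{3.3}$$

Here $S'$ is the derivative of $S$ in $w$ along the diffusion coefficient of $X$, and the implied constant does not depend on $\phi$. In all our applications $\mathrm E\sup_t\|k\|^2<\infty$ and $\beta\in M^2(H)$, so the stochastic integrals are martingales.

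The first lemma explains why only the terminal time matters. Write $\tau=T-t$. If $\gamma\ge0$, then by (A.2) there is $M\ge0$ such that

$$2(1+M\tau)a(t,x,w)-\sigma\sigma^\top(t,x,w)\ge\gamma(x)I\quad\text{for all }t,w\text{ and }x\in\mathcal O.\tag{3.4}$$

**Lemma 3.3.** *Suppose $\gamma\ge0$, and put $\tilde a=(1+(M+1)\tau)a$. Every $\xi$ that is feasible for $(\tilde a,\sigma)$ is feasible for $(a,\sigma)$.*

*Proof.* Let $\theta=1+M\tau$, and let $S$ be the operator associated with $a$. By hypothesis there is a triple in the energy class with

$$dy=\big(\tfrac12(\theta+\tau)Sy+Lz+u\big)dt+z\,dW,\qquad y(T)=\xi .$$

It suffices to show that $\tau Sy\in M^2(H)$, since $\frac12(M+1)\tau Sy$ can then be absorbed into $u$.

For $r\ge1$ put

$$R=(r^2+S)^{-1},\qquad S_r=r^2SR=r^2-r^4R,\qquad v=S_ry\in V.$$

Since $S_r^{-1}=S^{-1}+r^{-2}$, we have $\langle Sy,v\rangle=\|v\|^2+r^{-2}\langle Sv,v\rangle$. By (3.4), the inequalities (3.2) hold with $\theta S$ in place of $S$. Therefore

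$$2|(z,Lv)|\le(S_rz,z)+(S_r^{-1}Lv,Lv)\le(S_rz,z)+\theta\langle Sy,v\rangle .$$

Apply Itô's formula to $(S_ry,y)=r^2\|y\|^2-r^4(y,Ry)$, using (3.3) for the second term. The drift is

$$(\theta+\tau)\langle Sy,v\rangle-2(z,Lv)+2(u,v)+(S_rz,z)+2\langle S'r^2Ry,r^2Rz\rangle+O(\|y\|_1^2).$$

Since $\|S'r^2Ry\|\le C\|v\|$ and $\|r^2Rz\|\le\|z\|$, this drift is at least

$$\tau\|v\|^2-C\|v\|(\|u\|+\|z\|)-C\|y\|_1^2 .$$

Now integrate $d\{\tau(S_ry,y)\}$ over $[0,T]$ and use $0\le(S_ry,y)\le C\|y\|_1^2$. Young's inequality gives

$$[\tau S_ry]_0^2\le C\big([y]_1^2+[z]_0^2+[u]_0^2\big)$$

with $C$ independent of $r$. Monotone convergence as $r\to\infty$ completes the proof. ∎

We next estimate a weighted resolvent norm. Let $r\ge1$, and let $\eta\in C^\infty(\overline{\mathcal O})$ satisfy $0\le\eta\le\frac12$. Put

$$\psi=1-\eta,\qquad R=(r^2+S)^{-1},\qquad\widehat R=(S+r^2/\psi)^{-1},\qquad Q_r(\varphi)=\langle\varphi,\widehat R\varphi\rangle .$$

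Then $\frac12R\le\widehat R\le R$ as quadratic forms. For a test process $k$, set

$$m=\widehat Rk,\qquad k_0=r^2m/\psi,\qquad k_1=Sm=k-k_0,\qquad j=\eta k_0 .$$

All four take values in $V$, and $\|k_0\|\le2\|k\|$. Since $r^2m=k_0-j$, we have

$$m=R(k-j),\qquad k_0=r^2Rk+SRj.\tag{3.5}$$

**Lemma 3.4.** *Suppose $\Gamma\ge0$ on $\mathcal O$ for all $t,w$. The drift $D_r$ of $Q_r(k(t))$ satisfies*

$$
\begin{aligned}
D_r\le{}&r^{-2}\mathcal E_\psi(k_0)+2\langle f,Rk\rangle+2(Lk,Rg)+Cr^{-2}(\|k\|^2+\|g\|^2)\\
&-2(j,Rf)+2(k_0,L(\eta Rg))-2\langle S'm,\widehat R\beta\rangle ,
\end{aligned}\tag{3.6}
$$

*where $C$ does not depend on $r$ or $\eta$.*

*Proof.* We use (3.3). Its remainder is bounded by $CQ_r(k)\le Cr^{-2}\|k\|^2$. Since $\alpha=f-\frac12Sk_0-\frac12Sk_1$, formula (3.5) gives

$$2\langle\alpha,m\rangle=2\langle f,Rk\rangle-2(j,Rf)-r^{-2}\langle Sk_0,\psi k_0\rangle-\|k_1\|^2 .$$

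The formula $Q_r(\varphi)=\max_{v\in V}\{2\langle\varphi,v\rangle-r^2(v/\psi,v)-\langle Sv,v\rangle\}$ implies

$$Q_r(\varphi_0+\varphi_1)\le r^{-2}(\psi\varphi_0,\varphi_0)+\langle\varphi_1,S^{-1}\varphi_1\rangle .$$

Take $\varphi_0=Lk_0+r^2Rg$ and $\varphi_1=Lk_1+SRg$, whose sum is $\beta$. Expanding, and using the second inequality of (3.2), we obtain

$$Q_r(\beta)\le r^{-2}(\psi Lk_0,Lk_0)+\|k_1\|^2+2(Lk,Rg)-2(Lk_0,\eta Rg)+(g,Rg).$$

Add this to the expression for $2\langle\alpha,m\rangle$. The terms $\|k_1\|^2$ cancel, and skewness of $L$ gives (3.6). ∎

**Lemma 3.5.** *Inequality (2.3) always holds with $s=1$. In cases (I)–(III) it holds with $s=s_*$, provided that $\Gamma(t,x,w)\ge\gamma(x)I$ for all $t,w$ and $x\in\mathcal O$.*

*Proof.* *The exponent $1$.* Use (3.3) with $\widehat R=S^{-1}$. Then $2\langle\alpha,m\rangle=2\langle f,S^{-1}k\rangle-\|k\|^2$ and $\|\beta\|_{-1}\le C(\|k\|+\|g\|)$. The drift is thus at most $C(\|k\|^2+\|f\|_{-1}^2+\|g\|^2)$, which proves (2.3).

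*Case (I).* By (3.1), the drift of $\|k\|^2$ is at most

$$-c\|k\|_1^2+2\langle f,k\rangle+2(Lk,g)+\|g\|^2 .$$

Young's inequality gives (2.3) with $s=0$.

In the remaining cases we integrate the identity $\mathrm EQ_r(k(T))=\mathrm E\int_0^TD_r\,dt$ in $r$. Integrals are evaluated by the spectral theorem at fixed $(t,\omega)$, with $\Lambda^2\ge1$ denoting a spectral value of $S$. Fubini's theorem applies because

$$|\langle f,Rk\rangle|+|(Lk,Rg)|\le Cr^{-2}\|k\|_1(\|f\|_{-1}+\|g\|).$$

*Case (III).* Take $\eta=0$. By (3.6) and (3.2),

$$D_r\le2\langle f,Rk\rangle+2(Lk,Rg)+Cr^{-2}(\|k\|^2+\|g\|^2)+C\|Rk\|_{3/2}\|R\beta\|_{1/2}.$$

The operator $\Pi=\int_1^\infty R\,dr$ is a function of $S$ comparable to $S^{-1/2}$. Hence

$$|\langle f,\Pi k\rangle|+|(Lk,\Pi g)|\le C\|k\|(\|f\|_{-1}+\|g\|).$$

Since $\int_1^\infty(r^2+\Lambda^2)^{-2}dr\le C\Lambda^{-3}$, the Cauchy–Schwarz inequality gives

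$$\int_1^\infty\|Rk\|_{3/2}\|R\beta\|_{1/2}\,dr\le C\|k\|\,\|\beta\|_{-1}\le C\|k\|(\|k\|+\|g\|).$$

Finally, $\int_1^\infty Q_r(k(T))\,dr\ge c\|k(T)\|_{-1/2}^2$. This proves (2.3) with $s=1/2$.

*Case (II).* Here $\Gamma\ge c\rho I$. Choose

$$\delta=r^{-2/3},\qquad\eta=\tfrac12\exp(-\rho/\delta).$$

The square bracket in (3.1) is at most $-\kappa\delta^{-2}\eta|\nabla\rho|^2+C\delta^{-1}\eta$. Near the boundary $|\nabla\rho|=1$, and away from it $\delta^{-2}\eta$ is bounded. Consequently

$$\mathcal E_\psi(v)\le-c\int_{\mathcal O}\big(\rho|\nabla v|^2+\delta^{-2}\eta v^2\big)+C\|v\|^2 .\tag{3.7}$$

This dissipation controls high frequencies. To see this, put

$$\mathcal K_r(v)=(SRv,v)=\min_{v_0\in V}\big\{r^{-2}\langle Sv_0,v_0\rangle+\|v-v_0\|^2\big\}$$

and take $v_0=(1-2\eta)v$. Since $(1-2\eta)^2\le\rho/\delta$, $|\nabla\eta|\le C\eta/\delta$ and $r^{-2}=\delta^3$, we get

$$\mathcal K_r(v)+\|\eta v\|^2\le C\delta^2\Big\{\int_{\mathcal O}\big(\rho|\nabla v|^2+\delta^{-2}\eta v^2\big)+\|v\|^2\Big\}.$$

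By (3.5), $\mathcal K_r(r^2Rk)\le2\mathcal K_r(k_0)+2\|j\|^2$. Taking $v=k_0$ in (3.7) therefore gives

$$r^{-2}\mathcal E_\psi(k_0)\le-cr^{-2/3}\big(\mathcal K_r(r^2Rk)+\|j\|^2\big)+Cr^{-2}\|k\|^2 .\tag{3.8}$$

We now bound the second line of (3.6). Its first two terms satisfy

$$|(j,Rf)|+|(k_0,L(\eta Rg))|\le C\|j\|\big(\|Rf\|+\|Rg\|_1+r^{-4/3}\|g\|\big).$$

Its last term is at most $C\|m\|_1\|\widehat R\beta\|_1$. By (3.5) and the spectral theorem,

$$
\begin{aligned}
\|m\|_1&\le C\big(r^{-5/4}\|k\|_{1/4}+r^{-1}\|j\|\big),\\
\|\widehat R\beta\|_1&\le C\langle\beta,R\beta\rangle^{1/2}\le Cr^{-1/4}\|\beta\|_{-3/4}\le Cr^{-1/4}\big(\|k\|_{1/4}+\|g\|\big).
\end{aligned}
$$

Young's inequality absorbs every occurrence of $j$ into the negative term of (3.8). We are left with

$$
\begin{aligned}
D_r\le{}&-cr^{-2/3}\mathcal K_r(r^2Rk)+2\langle f,Rk\rangle+2(Lk,Rg)\\
&+Cr^{2/3}\big(\|Rf\|^2+\|Rg\|_1^2\big)+Cr^{-3/2}\big(\|k\|_{1/4}^2+\|g\|^2\big).
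\end{aligned}
$$

Multiply by $r^{1/3}$ and integrate over $r\ge1$, using

$$
\int_1^\infty\frac{r^{1/3}\,dr}{r^2+\Lambda^2}\asymp\Lambda^{-2/3},\qquad
\int_1^\infty\frac{r^{11/3}\Lambda^2\,dr}{(r^2+\Lambda^2)^3}\ge c\Lambda^{2/3},\qquad
\int_1^\infty\frac{r\,dr}{(r^2+\Lambda^2)^2}\le\frac1{2\Lambda^2}.
$$

By the first relation, $\int_1^\infty r^{1/3}R\,dr$ maps $H_{1/3}$ to $H_1$ and $H$ to $H_{2/3}$. Also $\|Lk\|_{-2/3}\le C\|k\|_{1/3}$ and $\widehat R\ge\frac12R$. It follows that

$$
\begin{aligned}
c\,\mathrm E\|k(T)\|_{-1/3}^2+c[k]_{1/3}^2\le{}&C[k]_{1/3}\big([f]_{-1}+[g]_0\big)\\
&+C\big([k]_{1/4}^2+[f]_{-1}^2+[g]_0^2\big).
\end{aligned}
$$

Young's inequality and $\|k\|_{1/4}^2\le\varepsilon\|k\|_{1/3}^2+C_\varepsilon\|k\|^2$ give (2.3) with $s=1/3$. ∎

The last lemma supplies the matching lower bounds. A complex test process is one whose real and imaginary parts are test processes.

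**Lemma 3.6.** *In cases (II)–(IV), fix $0<\varepsilon<1/10$. For every sufficiently large $N$ there is a complex test process $k$ with*

$$\mathrm E\|k(T)\|_{-s}^2\ge cN^{-2s}\quad(0\le s\le1),\qquad\mathcal N(k)^2\le CN^{5\varepsilon-2s_*}.$$

*The constants do not depend on $N$.*

*Proof.* Each process below vanishes before a time $t_0<T$. It is constructed on an event

$$\Omega_0=\{|X(t_0)-w_0|\le\ell\}\in\mathscr F_{t_0},$$

which has positive probability by (A.1). At the end we multiply it by $\mathbf 1_{\Omega_0}P(\Omega_0)^{-1/2}$, so all expectations may be computed conditionally on $\Omega_0$. On $\Omega_0$ we will have $\|k(T)\|=1$ and $\|k(T)\|_1\le CN$. Interpolation and $1\le\|k(T)\|_s\|k(T)\|_{-s}$ then give the first assertion.

*Cases (II) and (III).* Put

$$\delta=N^{s_*-1},\qquad\ell=N^\varepsilon\delta,\qquad t_0=T-\delta^2,\qquad\mu=N^{2\varepsilon}(N\delta)^{-2}.$$

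In both cases $N\delta^2\le1$ and $(N\delta)^3\ge N$. In case (II) we have $\mu\ge\ell$, and in case (III) we have $\mu=\ell^2$.

*Step 1: the location of the packet.* Let $\Phi(x,w,p)=\Gamma(T,x,w)p\cdot p$, which is nonnegative for $x\in\overline{\mathcal O}$. We claim that there are $x_0\in\mathcal O$, $w_0$ and a unit vector $p_0$ such that $\operatorname{dist}(x_0,\partial\mathcal O)\ge3\ell$ and

$$\Phi(x,w,p)\le C\mu\quad\text{whenever }|x-x_0|,\ |w-w_0|,\ |p-p_0|\le2\ell.\tag{3.9}$$

In case (II), choose a point with $|p_0|=1$ at which $\Phi\le\ell$, and move it inward by at most $3\ell$. Lipschitz continuity gives (3.9).

In case (III), choose $x_1\in\mathcal O$, $w_0$ and a unit vector $p_0$ with $\Phi(x_1,w_0,p_0)\le\ell^2\rho(x_1)$. If $x_1$ is at distance at least $3\ell$ from the boundary, take $x_0=x_1$. Otherwise, restrict $\Phi(\cdot,w_0,p_0)$ to the inward normal segment of length $3\ell$ that starts at the boundary and passes through $x_1$. Its boundary value is nonnegative, so its derivative is at most $\ell^2$ at some point. Hence its derivative is at most $C\ell$ on the whole segment. Take $x_0$ to be the inner endpoint.

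Either way, $\Phi\le C\ell^2$ at the centre of the box in (3.9). By Taylor's formula, the values of $\Phi$ at two points of the box symmetric about the centre add up to at most $C\ell^2$. Both values are nonnegative, so (3.9) follows.

*Step 2: the packet.* Starting from $(x_0,p_0)$ at time $t_0$, solve

$$dq=-\sigma_0\,dW,\qquad dp=\varpi\,dW,$$

where $\sigma_0=\sigma(t,q,X(t))$ and $\varpi_i=\partial_{x_i}\sigma(t,q,X(t))\cdot p$. Stop $(q,p)$ at the first time $\vartheta$ at which one of $|q-x_0|$, $|p-p_0|$, $|X-X(t_0)|$ reaches $\ell$. The exponential martingale inequality gives

$$P(\vartheta<T\mid\mathscr F_{t_0})\le C\exp(-cN^{2\varepsilon}).\tag{3.10}$$

Fix a smooth $\zeta$ supported in the unit ball with $\int|\zeta|^2=1$. Write $v=x-q(t)$, and for $t\ge t_0$ set

$$U=\delta^{-d/2}\zeta(v/\delta)\exp(iNp\cdot v),\qquad k=\frac{t-t_0}{\delta^2}\,U .$$

The support of $U$ lies in $\{|x-x_0|\le2\ell\}\subset\mathcal O$, so $k$ is a test process. Moreover $\|k(T)\|=1$ and $\|k(T)\|_1\le CN$.

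Let $\mathbf O(A)$ denote any function $\delta^{-d/2}F(v/\delta)\exp(iNp\cdot v)$ with $F$ supported in the unit ball and $\|F\|_{C^3}\le CA$. Then

$$\|\mathbf O(A)\|\le CA,\qquad\|\mathbf O(A)\|_{-1}\le CA/N.\tag{3.11}$$

For the second bound, split the Fourier transform at frequency $N/4$. The high frequencies contribute at most $CA/N$. Since $|p|\ge1/2$, the low frequencies contribute at most $CA(N\delta)^{-3}\le CA/N$.

*Step 3: the errors.* Before $\vartheta$, Itô's formula gives $dU=\alpha_U\,dt+\beta_U\,dW$ with

$$
\begin{aligned}
\beta_U&=\sigma_0\cdot\nabla U+iN(\varpi\cdot v)U,\\
\alpha_U&=\tfrac12\sigma_0\sigma_0^\top:\nabla^2U+\sigma_0\cdot\nabla\big(iN(\varpi\cdot v)U\big)-\tfrac12N^2(\varpi\cdot v)^2U\\
&=\tfrac12\sigma_0\sigma_0^\top:\nabla^2U-N^2(\sigma_0\cdot p)(\varpi\cdot v)U+\mathbf O(N).
\end{aligned}
$$

We have $\nabla U=iNpU+\mathbf O(1/\delta)$ and $\nabla^2U=-N^2pp^\top U+\mathbf O(N/\delta)$. Also

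$$\sigma(t,x,X)\cdot p=\sigma_0\cdot p+\varpi\cdot v+O(\delta^2),$$

where the remainder is bounded in $C^3$ as a function of $v/\delta$. Since $N\delta^2\le1$, these expansions yield

$$\beta_U=LU+\mathbf O(1),\qquad\alpha_U=\tfrac12\sigma\sigma^\top(t,x,X):\nabla^2U+\mathbf O(N).$$

Furthermore $\frac12SU=-a:\nabla^2U+\mathbf O(N)$. Replacing $t$ by $T$ in the coefficients costs $\mathbf O(N^2\delta^2)$, which is $\mathbf O(N)$. Hence

$$\alpha_U+\tfrac12SU=-\tfrac12\Gamma(T,x,X):\nabla^2U+\mathbf O(N).$$

Regard $\Phi(x,X,p)$ as a function of $v/\delta$ on the unit ball. It is $O(\mu)$ by (3.9), and its derivatives of orders two and three are $O(\delta^2)$, hence $O(\mu)$. By interpolation its $C^3$ norm is $O(\mu)$. Positivity gives $|\Gamma(T,x,X)p|^2\le C\Phi$, and the rescaled derivatives of $\Gamma(T,x,X)p$ are $O(\delta)$. So the $C^3$ norm of this vector is $O(\sqrt\mu)$. Therefore

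$$\Gamma(T,x,X):\nabla^2U=\mathbf O\big(N^2\mu+N\delta^{-1}\sqrt\mu+\delta^{-2}\big)=\mathbf O(N^{2\varepsilon}\delta^{-2}).$$

Thus $f=\mathbf O(N^{2\varepsilon}\delta^{-2})$ and $g=\mathbf O(1)$ before $\vartheta$. After $\vartheta$ we use the crude bounds $f=\mathbf O(N^2)$ and $g=\mathbf O(N)$. By (3.10) and (3.11),

$$\mathcal N(k)^2\le C\delta^2\big(1+N^{4\varepsilon-2}\delta^{-4}\big)+CN^2\exp(-cN^{2\varepsilon})\le CN^{4\varepsilon-2s_*}.$$

*Case (IV).* Choose $w_0$, a unit vector $p$ and a closed ball in $\mathcal O$ on which

$$\mu(x):=-\tfrac12\Gamma(T,x,w_0)p\cdot p\ge c>0 .$$

Fix a smooth $\zeta$ supported in that ball with $\|\zeta\|=1$. Put

$$t_0=T-N^{\varepsilon-2},\qquad\ell=N^{\varepsilon-1},\qquad\sigma_1(x)=\sigma(T,x,w_0)\cdot p .$$

Let $\vartheta$ be the first time after $t_0$ at which $|W-W(t_0)|$ or $|X-X(t_0)|$ reaches $\ell$. Then $P(\vartheta<T\mid\mathscr F_{t_0})\le C\exp(-cN^\varepsilon)$. Define

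$$U=\zeta(x)\exp\Big(iNp\cdot x+iN\sigma_1(x)\big(W(t\wedge\vartheta)-W(t_0)\big)-N^2\mu(x)(T-t)\Big)$$

and $k=\chi(t)U$. Here $\chi$ increases linearly from $0$ to $1$ on the first half of $[t_0,T]$ and equals $1$ afterwards.

The spatial derivatives of order $m$ of $U\exp(-iNp\cdot x)$ are $O(N^{m\varepsilon})$. In particular $\|k(T)\|=1$ and $\|k(T)\|_1\le CN$. Before $\vartheta$,

$$dU=-N^2\big(a(T,x,w_0)p\cdot p\big)U\,dt+iN\sigma_1U\,dW,$$

and $a,\sigma$ differ from their values at $(T,x,w_0)$ by $O(\ell)$ in $C^1_x$. Hence

$$\|\beta_U-LU\|\le CN^\varepsilon,\qquad\alpha_U+\tfrac12SU=\exp(iNp\cdot x)F,\qquad\|F\|_{C^1}\le CN^{1+2\varepsilon}.$$

One integration by parts gives $\|\alpha_U+\frac12SU\|_{-1}\le CN^{2\varepsilon}$. The cutoff error satisfies $\|\chi'U\|\le CN^2\exp(-cN^\varepsilon)$. After $\vartheta$ all errors are polynomially bounded in $N$, so their expected contribution is smaller than any power of $N$. Integration over an interval of length $N^{\varepsilon-2}$ gives $\mathcal N(k)^2\le CN^{5\varepsilon-2}$. ∎

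*Proof of Theorem 3.1.* *Sufficiency.* It is enough to take $s=s_*$. In case (IV), apply Lemmas 3.5 and 2.3. In the other cases, the coefficient $\tilde a$ of Lemma 3.3 satisfies (A.2) and has the same function $\gamma$. By (3.4), it satisfies the additional hypothesis of Lemma 3.5. Every $\xi\in L_T^2(H_{s_*})$ is therefore feasible for $(\tilde a,\sigma)$, and by Lemma 3.3 also for $(a,\sigma)$.

*Necessity.* Let $0\le s<s_*$. If (2.3) held, it would also hold for complex test processes, by adding the inequalities for the real and imaginary parts. Lemma 3.6 would give $N^{-2s}\le CN^{5\varepsilon-2s_*}$ for all large $N$. This is false when $5\varepsilon<2(s_*-s)$. So (2.3) fails, and the feasible set is meagre by Lemma 2.3. ∎

## 4 Examples

We first take the quadratic cost of the Dirichlet example in [1]:

$$J=\mathrm E\Big[\|y(0)\|^2+\int_0^T\big(\|y\|^2+\|z\|^2+\|u\|^2\big)dt\Big].\tag{4.1}$$

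Write $Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+b_0y$ and $Bz=\sigma\cdot\nabla z+\nu z$. The stochastic Hamiltonian system is

$$
\begin{cases}
dk=-(A^*k+2y)\,dt-(B^*k+2z)\,dW,\\
dy=\big(Ay+Bz-\tfrac12k+G\big)dt+z\,dW,\\
k(0)=-2y(0),\qquad y(T)=\xi.
\end{cases}\tag{4.2}
$$

Its forward equation may be ill posed as well. We call $(k,y,z)$ a *transposition solution* if $(-k/2,y,z)$ is admissible and

$$\mathrm E\int_0^T(k,u')\,dt=2(y(0),y'(0))+2\,\mathrm E\int_0^T\big[(y,y')+(z,z')\big]dt\tag{4.3}$$

for every triple $(u',y',z')$ that is admissible for $\xi=0$ and $G=0$. By Itô's formula, every solution in the class $M^2(V)\times M^2(V)\times M^2(H)$ used in [1] is a transposition solution.

**Theorem 4.1.** *Assume (A.1)–(A.3). For each $\xi\in L_T^2(H_{s_*})$, system (4.2) has a unique transposition solution, and $u=-k/2$ is the optimal control for (4.1). If $0\le s<s_*$, then for a residual set of $\xi\in L_T^2(H_s)$ it has no transposition solution, and hence no solution in the sense of [1].*

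*Proof.* With $u=-k/2$, identity (4.3) is the Euler equation of the strictly convex quadratic functional (4.1) on the affine space of admissible triples. Transposition solutions thus correspond exactly to optimal triples, and Theorem 3.2 applies. ∎

All four exponents already occur for the one-dimensional equation

$$dy=\big[-(ay_x)_x+z_x+u\big]dt+z\,dW\quad\text{on }\mathcal O=(0,1),$$

for which $\Gamma=2a-1$.

| $2a(t,x)$ | $s_*$ |
|---|---|
| $2$ | $0$ |
| $1+x(1-x)$ | $1/3$ |
| $1+(x-\frac12)^2$, or $1$, or $1-\frac{T-t}{2T}$ | $1/2$ |
| $1/2$ | $1$ |

For $2a=1-\frac{T-t}{2T}$, parabolicity fails at every point and every time before $T$, yet half a derivative suffices.

An explicit bounded terminal value separates the two middle cases.

**Theorem 4.2.** *In this one-dimensional problem with cost (4.1), let*

$$\xi(x)=\mathbf 1_{\{x+W(T)>0\}} .$$

*If $2a=1+x(1-x)$, there is a unique optimal triple. If $2a=1$, there is no admissible triple.*

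*Proof.* The $n$-th sine coefficient of $\xi$ is $O(1/n)$, uniformly in $\omega$. Hence $\xi\in L_T^2(H_{1/3})$, and the first assertion follows from Theorem 3.2.

Let $2a=1$, so that $L=\partial_x$ and $S=-\partial_x^2+\lambda$. Put

$$F(\tau,v)=\frac v{v^2+\tau^2},\qquad\widetilde F(\tau,v)=\frac\tau{v^2+\tau^2}.$$

Then $\partial_\tau F=\partial_v\widetilde F$, and both functions have squared $L^2(\mathbb R)$ norm $\pi/(2\tau)$. Let $U,\widetilde U$ be their values at $(T-t+\varepsilon,\,x+W(t))$. Fix a nonzero, nonnegative $\zeta\in C_c^\infty(0,1)$ and take the test process $k=(t/T)\zeta U$. Itô's formula gives

$$g=-\frac tT\zeta'U,\qquad f=\frac1T\zeta U+\frac tT\Big(-\zeta\widetilde U_x-\zeta'U_x-\frac12\zeta''U+\frac\lambda2\zeta U\Big).$$

Thus, as $\varepsilon\downarrow0$,

$$\mathcal N(k)^2\le C\int_0^T\frac{dt}{T-t+\varepsilon}\le C\log\frac1\varepsilon .$$

On the other hand, the density of $x+W(T)$ is bounded below on $(0,1)$, uniformly for $x\in(0,1)$. Therefore

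$$\mathrm E(\xi,k(T))\ge c\int_0^1\frac{v\,dv}{v^2+\varepsilon^2}\ge c\log\frac1\varepsilon .$$

So (2.2) fails, and $\xi$ is not feasible. ∎

## 5 Conclusion

Under Assumption A, the existence question of [1] has a complete answer on the Sobolev scale when the martingale integrand enters through a first-order operator. The terminal value must have $0$, $1/3$, $1/2$ or $1$ derivative, according to the behaviour of $2a-\sigma\sigma^\top$ at time $T$. Each exponent is attained, and below it a generic terminal value has no admissible control. The proofs use the smoothness of the leading coefficients and the fact that the control acts everywhere. They do not cover merely measurable leading coefficients or localized controls.

## References

[1] Q. Meng, Y. Shen, P. Shi, On the existence of optimal controls for backward stochastic partial differential equations, arXiv:1612.01664.

[2] K. Du, S. Tang, Strong solution of backward stochastic partial differential equations in $C^2$ domains, arXiv:1006.2185.

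[3] J. Ma, J. Yong, On linear, degenerate backward stochastic partial differential equations, *Probab. Theory Related Fields* 113 (1999).

[4] K. Du, S. Tang, Q. Zhang, $W^{m,p}$-solution ($p\ge2$) of linear degenerate backward stochastic partial differential equations in the whole space, *J. Differential Equations* 254 (2013), 2877–2904.

[5] J. Qiu, Hörmander-type theorem for Itô processes and related backward SPDEs, arXiv:1412.5481.

[6] N. Dokuchaev, Degenerate backward SPDEs in domains: non-local boundary conditions and applications to finance, arXiv:1211.5858.

[7] J. Sun, H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients, arXiv:1912.12439.

[8] J. Sun, Z. Wu, J. Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2104.04747.

[9] J.-L. Lions, *Contrôle des systèmes distribués singuliers*, Gauthier-Villars, 1983.

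[10] S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994).

[11] Q. Lü, X. Zhang, *Mathematical Control Theory for Stochastic Partial Differential Equations*, Springer, 2021.

[12] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[13] D. Catlin, Subelliptic estimates for the $\bar\partial$-Neumann problem on pseudoconvex domains, *Ann. of Math.* 126 (1987).

[14] J. Ralston, Gaussian beams and the propagation of singularities, in *Studies in Partial Differential Equations*, MAA Stud. Math. 23, 1982.

[15] N. V. Krylov, B. L. Rozovskii, Stochastic evolution equations, *J. Soviet Math.* 16 (1981).
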